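\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\He}{{\rm H}}
\newcommand{\ii}{{\rm i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Linear Convergence of Kaczmarz Phase Retrieval:\\ Dependent Sensing Vectors and Exact Constants}
\author{Claude}
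\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Jiao and Gu showed that one step of the randomized Kaczmarz method contracts the mean squared error of real phase retrieval near the signal, provided that the sensing vectors are independent Gaussians and the sampling rate is large enough. We improve this theorem in two ways.
First, we remove the independence between the sensing vectors. They may be real or complex, and may come in groups of $b$ that share one random mask. The contraction then holds in a neighborhood of constant relative radius, uniformly over signals, once the number of measurements in dimension $n$ is of order $n(\log\log 16b)^2+b\log 2b$.
The case $b=1$ contains the original theorem. The case $b=n$ gives convergence from $O(\log n)$ coded diffraction patterns, which answers a question of Huang and Wang. With the same number of masks, $O(n(\log\log n)^2)$ Fourier magnitudes at arbitrarily prescribed frequencies already suffice. The order $\log n$ is optimal.
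Second, we find the exact constants for independent Gaussian vectors. The one-step contraction holds precisely when the sampling rate exceeds $4$ in the real case and $8$ in the complex case, and the best contraction constant has a closed form.
\end{abstract}

\section{Introduction}

In phase retrieval, a signal $x^*\in\K^n$, with $\K=\R$ or $\C$, has to be computed from the magnitudes
\begin{equation}\label{problem}
y_r=|a_r^\He x^*|,\qquad r=1,\dots,m,
\end{equation}
where the sensing vectors $a_r$ are known. The data do not see a global phase, so the error of an estimate $x$ is
$\dist(x,x^*)=\min\{\|x-\omega x^*\|:\omega\in\K,\ |\omega|=1\}$.
We call $m/n$ the sampling rate, and put $\nu=1$ for $\K=\R$ and $\nu=2$ for $\K=\C$.

The problem originates in diffraction imaging, where a detector records the modulus of a Fourier transform. A standard way to make it well posed is to place several random masks in front of the object and record one coded diffraction pattern per mask \cite{CLS}.

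Among the available solvers, the randomized Kaczmarz method of Wei \cite{Wei} is one of the cheapest. It uses one measurement and $O(n)$ operations per step, and has no step size to tune. Wei's experiments show fast convergence both for Gaussian vectors and for coded diffraction patterns.

\subsection{Motivation}

For independent real Gaussian vectors, Li, Jiao and Gu \cite[Theorem 1]{LJG} proved the following. If $n>n_0$ and $m/n>\alpha_0$, then with probability at least $1-{\rm e}^{-C_1n}$,
\begin{equation}\label{contraction}
\E_r\dist^2(x_t,x^*)\le\Big(1-\frac{C_2}{n}\Big)\dist^2(x_{t-1},x^*)
\end{equation}
whenever the previous iterate $x_{t-1}$ is close enough to $x^*$. Here $\E_r$ averages only over the index drawn in step $t$. The iterate may therefore depend on the data in any way.

The sensing vectors, however, must still be independent of one another. In diffraction imaging they are not, since all pixels of one pattern are produced by the same mask. The following model covers both situations.

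\begin{defi}[Masked ensemble]\label{def}
Let $1\le b\le n$ and $m=Lb$. Let $U_1,\dots,U_L\in\K^{b\times n}$ be deterministic matrices with entries of modulus one and $U_lU_l^\He=nI$. Let $d_{lj}$, $l\le L$, $j\le n$, be independent copies of a $\K$-valued variable $d$ that is bounded or standard Gaussian. Assume $\E d=0$, $\E|d|^2=1$, and also $\E d^2=0$ if $\K=\C$. The vectors $a_r^\He$ are the rows of the matrix $A$ obtained by stacking
\[
U_l\diag(d_{l1},\dots,d_{ln}),\qquad l=1,\dots,L.
\]
\end{defi}

We ask two questions. Does \eqref{contraction} survive in this model, where $L$ may be only logarithmic in $n$? And in the independent Gaussian model, what are the true values of $\alpha_0$ and $C_2$?

\subsection{Related Works}

\subsubsection{The Kaczmarz method for real phase retrieval \cite{LJG,TV,JG,ZZLC}}

Tan and Vershynin \cite{TV} and Jeong and G\"unt\"urk \cite{JG} proved local linear convergence for a fixed system of $O(n)$ independent vectors. They also introduced the stopping-time argument that turns \eqref{contraction} into a bound on the whole trajectory. A similar one-step bound appears in \cite{ZZLC}. At sampling rate $\alpha$, the proof in \cite{LJG} gives the limiting constant $(1-\alpha^{-1/2})^2-3/\alpha$, which is positive for $\alpha>(1+\sqrt3)^2\approx7.46$.

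\subsubsection{The Kaczmarz method for complex phase retrieval \cite{ZY,HW}}

Zhang and Yu \cite{ZY} and Huang and Wang \cite{HW} treated independent complex vectors. The latter paper obtains \eqref{contraction} with $C_2=0.03$ at an unspecified constant sampling rate. Its Section 5 poses a guarantee for coded diffraction patterns as an open problem.

\subsubsection{Other algorithms for coded diffraction patterns \cite{CLS,GKK,HL,CJWX,HTW}}

The number of masks known to suffice for PhaseLift has gone down from $O(\log^4n)$ \cite{CLS} to $O(\log^2n)$ \cite{GKK} and recently to $O(\log n)$ \cite{HL}. Stability at this rate is proved in \cite{CJWX}, and a logarithmic lower bound for masks with erasures is in \cite{GKK}. With data reuse, the Gauss--Newton method converges from $O(\log^6n)$ masks in a neighborhood of relative radius of order $\log^{-5/2}n$ \cite{HTW}. These results fix the signal in advance and use complete patterns, hence at least order $n\log n$ measurements.

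\subsubsection{Uniform approximations for randomized Hadamard transforms \cite{CN}}

Cherapanamjeri and Nelson proved a uniform law of large numbers for $O(\log^5n)$ complete Hadamard blocks with Gaussian diagonals. They split a vector into pieces of growing support and expose the corresponding mask entries one piece at a time. Our proof starts from that idea.

\subsection{Main Contribution}

Theorem \ref{thm1} proves \eqref{contraction} for every masked ensemble with
$m\gtrsim n(\log\log16b)^2+b\log2b$.
The radius of the neighborhood and the constant $C_2$ do not depend on the dimension. For continuous masks of nonconstant modulus, such as Gaussian masks, the unmodified algorithm is covered for all signals at once. For other masks we either require a mildly flat signal or skip the very small measurements. Corollary \ref{cor} adds an initialization and gives recovery in $O(n\log(1/\epsilon))$ steps. Theorem \ref{thm2} shows that the number of masks is of optimal order.

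Theorem \ref{thm3} returns to independent Gaussian vectors. It determines the best $C_2$ at every sampling rate above $\nu$, and shows that the exact threshold is $\alpha_0=4\nu$.

\subsection{Organization}

Section 2 describes the algorithm, examples of the model, and the initialization. Section 3 states the results and proves Theorem \ref{thm1} from one probabilistic lemma. Section 4 lists what remains open. The other proofs are in Section 5.

\section{Preliminary}

We write $\ph(z)=z/|z|$ with $\ph(0)=1$, and
\[
\kappa=\E|d|^4,\qquad \lambda^2=\frac1m\sum_{r=1}^my_r^2,\qquad \Lambda=\log\log(16b)\ge1 .
\]
Note that $\kappa>1$ exactly when $|d|$ is not almost surely constant. For $\cT\subset\{1,\dots,n\}$, the vector $x_\cT$ is $x$ with the coordinates outside $\cT$ set to zero. The letters $C,c$ denote positive constants that never depend on $n$, $b$, $L$ or the $U_l$.

\subsection{Phase Retrieval via the Randomized Kaczmarz Method}

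In step $t$ the method draws $r$ uniformly from $\{1,\dots,m\}$, independently of the past, and sets
\begin{equation}\label{iteration}
x_t=x_{t-1}+\frac{y_r\ph(a_r^\He x_{t-1})-a_r^\He x_{t-1}}{\|a_r\|^2}\,a_r .
\end{equation}
A zero sensing vector leaves the iterate unchanged. The method \emph{with guard $\delta$} also leaves it unchanged when $y_r<\delta\lambda$. Guard $0$ is the algorithm of \cite{Wei,LJG}.

\subsection{Independent Measurements and Dependent Measurements}

If $b=1$ and $U_l=(1,\dots,1)$, then $A$ has independent entries. With real Gaussian $d$ this is the model of \cite{LJG}. If $b=n$ and $U_l$ is the discrete Fourier matrix, in any number of spatial dimensions, we obtain $L$ coded diffraction patterns. The octanary masks of \cite{CLS} are admissible and have $\kappa=2$. For intermediate $b$, each $U_l$ may consist of any $b$ rows of a Fourier or Hadamard matrix. This describes, for example, a detector that sees only low frequencies or one that misses them.

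In every case a single row has independent entries. Hence each moment of $a_r^\He x$ is bounded uniformly over $r$ and over unit vectors $x$.

\subsection{Initialization}

We use a truncated spectral method as in \cite{CC}, with a correction of the diagonal for non-Gaussian masks. For a large constant $T_0$, let
\begin{equation}\label{init}
Y=\frac1m\sum_{r=1}^m\min\Big(\frac{y_r^2}{\lambda^2},T_0\Big)a_ra_r^\He,\qquad
\widehat Y=\frac{Y-\diag Y}{3-\nu}+\frac{\diag Y-I}{\kappa-1},
\end{equation}
where the last term is omitted if $\kappa=1$. The starting point $x_0$ is $\lambda$ times a unit leading eigenvector of $\widehat Y$.

\section{Analysis of the Randomized Kaczmarz Method with Dependent Sensing Vectors}

\begin{thm}\label{thm1}
There are positive constants $\alpha_0,n_0,C_1,C_2,\rho_0,\mu,\delta$, depending only on the law of $d$, with the following property. Take a masked ensemble with $n>n_0$ and
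\begin{equation}\label{samples}
m\ge\alpha_0\big(n\Lambda^2+b\log2b\big),
\end{equation}
and consider any one of these settings:
\begin{enumerate}
\item[(a)] $d$ has no atoms, $\kappa>1$, the guard is $0$, and all signals are allowed;
\item[(b)] $d$ is arbitrary, the guard is $0$, and the signals with $\|x^*\|_\infty\le\mu\|x^*\|$ are allowed;
\item[(c)] $\kappa>1$, the guard is $\delta$, and all signals are allowed.
\end{enumerate}
Then with probability at least
\begin{equation}\label{probability}
1-{\rm e}^{-C_1\min(L,n)},
\end{equation}
inequality \eqref{contraction} holds simultaneously for all allowed $x^*\ne0$ and all $x_{t-1}$ with $\dist(x_{t-1},x^*)\le\rho_0\|x^*\|$.
\end{thm}

\begin{cor}\label{cor}
Fix $p\in(0,1)$, and let $T_0$ and the constants above depend also on $p$. With probability at least \eqref{probability} over the masks, the following holds for every allowed signal. The method started from \eqref{init} satisfies, with probability at least $1-p$ over the indices,
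\[
\dist^2(x_t,x^*)\le(1-C_2/n)^t\rho_0^2\|x^*\|^2\qquad\text{for all }t\ge0 .
\]
\end{cor}

\begin{rem}
For $b=1$, condition \eqref{samples} is a constant sampling rate, and setting (a) contains \cite[Theorem 1]{LJG}. For $b=n$, it reads $L\ge C\log n$. For $b$ of order $n(\log\log n)^2/\log n$, it allows $L=O(\log n)$ and $m=O(n(\log\log n)^2)$ together.
\end{rem}

\begin{rem}
The flatness parameter $\mu$ in (b) does not shrink with $n$. Some such condition is needed when $\kappa=1$, because then all coordinate vectors give the same measurements.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm1}]
There are four steps. We write the gain of one iteration as an average over the rows, bound each term below by a continuous function, estimate the mean of that function, and then pass from the mean to the sample.

\medskip\noindent{\bf Step 1)}
Scale and rotate $x^*$ so that $\|x^*\|=1$ and $\dist(x_{t-1},x^*)=\|x_{t-1}-x^*\|=\rho$. We may assume $\rho>0$. Then $x_{t-1}=x^*+\rho v$, where $\|v\|=1$ and $v^\He x^*$ is real. Put $\xi_r=a_r^\He x^*$ and $\zeta_r=a_r^\He v$. Splitting the error in \eqref{iteration} into its components along $a_r$ and orthogonal to $a_r$ gives
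\begin{equation}\label{gain}
\|x_t-x^*\|^2=\rho^2-\frac{D(\xi_r,\rho\zeta_r)}{\|a_r\|^2},\qquad
D(\xi,\eta):=|\eta|^2-\big||\xi|\ph(\xi+\eta)-\xi\big|^2 .
\end{equation}
Let $W(\xi,\eta)=\re\big(\overline{\ph(\xi)}\,\eta\big)$. We use two scalar estimates, versions of which appear in \cite{LJG,HW}:
\begin{align}
-3|\eta|^2\le D(\xi,\eta)&\le|\eta|^2&&\text{for all }\xi,\eta,\label{D1}\\
|D(\xi,\eta)-W(\xi,\eta)^2|&\le C\theta|\eta|^2&&\text{if }|\eta|\le\theta|\xi|\text{ and }\theta\le\tfrac12.\label{D2}
\end{align}
The first holds because $\big||\xi|\ph(\xi+\eta)-\xi\big|\le\big||\xi|-|\xi+\eta|\big|+|\eta|\le2|\eta|$. The second follows from $\ph(1+w)=1+\ii\im w+O(|w|^2)$ with $w=\eta/\xi$.

\medskip\noindent{\bf Step 2)}
Let $T$ be large and $\delta$ small. Choose continuous functions $\chi(\xi,\zeta)$ and $\psi(\xi)$ with values in $[0,1]$ as follows. The function $\chi$ is $1$ if $\max(|\xi|,|\zeta|)\le T$ and $0$ if this maximum is at least $2T$. The function $\psi$ is $0$ for $|\xi|\le2\delta$ and $1$ for $|\xi|\ge3\delta$. Let $\psi_0=\psi$ in settings (a) and (b), and $\psi_0=1$ in setting (c). Then
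\[
\varphi(\xi,\zeta)=\chi\psi\,W(\xi,\zeta)^2+3\chi\psi_0|\zeta|^2
\]
is continuous and compactly supported.

Let $D_r=D(\xi_r,\rho\zeta_r)/\rho^2$ if row $r$ is used, and $D_r=0$ if the guard skips it. Suppose that $\frac12\le\lambda\le2$ and $\theta:=4\rho_0T/\delta\le\frac12$. We claim that
\begin{equation}\label{minorant}
D_r\ge\varphi(\xi_r,\zeta_r)-(3+C\theta)|\zeta_r|^2 .
\end{equation}
If the row is skipped, then $|\xi_r|<2\delta$, so $\varphi\le3|\zeta_r|^2$ and the claim holds. If it is used and $\chi\psi_0=0$, then $\varphi=0$ and \eqref{D1} applies. Otherwise $|\zeta_r|\le2T$ and $|\xi_r|\ge\delta/2$, so \eqref{D2} applies.

\medskip\noindent{\bf Step 3)}
Now regard $x^*$ and $v$ as deterministic, and drop the index $r$. We have $|\xi|W(\xi,\zeta)=a^\He Ha$ for $H=\frac12\big(v(x^*)^\He+x^*v^\He\big)$. Independence of the entries of $a$ gives
\[
\E|\xi|^2W^2=({\rm tr}\,H)^2+(3-\nu)\sum_{j\ne k}|H_{jk}|^2+(\kappa-1)\sum_jH_{jj}^2 .
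\]
Since $v^\He x^*$ is real, $\|H\|_F^2\ge\frac12$. Also $\sum_jH_{jj}^2\le\|x^*\|_\infty^2$. Thus $\E|\xi|^2W^2\ge c_0$, where $c_0=\frac12\min(1,\kappa-1)$ in (a) and (c), and $c_0=\frac14$ in (b) if $\mu\le\frac12$.

For all large $T$ and small $\delta$ it follows that $\E\chi\psi|\xi|^2W^2\ge c_0-9\delta^2-C/T\ge c_0/2$. By the Cauchy--Schwarz inequality,
\[
\E\chi\psi W^2\ge\frac{(c_0/2)^2}{\E|\xi|^4|\zeta|^2}\ge c_1>0,
\]
with $c_1$ independent of $T$ and $\delta$. Therefore
\begin{equation}\label{population}
\E\varphi-3\ge c_1-C/T-C\,\Prob(\psi_0<1)^{1/2}.
\end{equation}

The last probability is zero in (c), and at most $\Prob(|\xi|\le3\delta)$ in (a) and (b). The Berry--Esseen theorem for $\re\xi$ bounds it by $C(\delta+\|x^*\|_\infty)$. This is small in (b), and also in (a) when $\|x^*\|_\infty\le\sqrt\delta$. If $\|x^*\|_\infty>\sqrt\delta$, condition on all mask entries except the one at the largest coordinate of $x^*$. This gives the bound $\sup_{z}\Prob(|d-z|\le3\sqrt\delta)$, which tends to zero with $\delta$ when $d$ has no atoms. We can therefore fix $T,\delta,\mu$ so that $\E\varphi-3\ge3c_1/4$ for every row, every allowed signal and every $v$ as above.

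\medskip\noindent{\bf Step 4)}
The dependence between the rows is handled by the next lemma, whose proof is in Appendix \ref{app-lem1}.

\begin{lem}\label{lem1}
Let $\phi:\K^2\to\R$ be continuous with $|\phi(\xi,\zeta)|\le C(1+|\xi|^2+|\zeta|^2)$, and let $\eps>0$. There are $\alpha_0,C',c'>0$, depending only on $\phi$, $\eps$ and the law of $d$, such that under \eqref{samples}, with probability at least $1-C'{\rm e}^{-c'L}$,
\[
\sup_{\|x\|=\|v\|=1}\Big|\frac1m\sum_{r=1}^m\Big(\phi(a_r^\He x,a_r^\He v)-\E\phi(a_r^\He x,a_r^\He v)\Big)\Big|\le\eps .
\]
\end{lem}

Apply it to $\varphi$ and to $|\zeta|^2$. Then $|\lambda^2-1|\le\eps$, and \eqref{minorant} gives
\[
\frac1m\sum_rD_r\ge\frac{3c_1}4-C(\theta+\eps)
\]
simultaneously for all allowed $x^*$, all $v$ and all $\rho\le\rho_0$.

It remains to restore the weights $n/\|a_r\|^2$ from \eqref{gain}. Call a row irregular if $\big|\|a_r\|^2-n\big|>\eps n$, and let $Z$ be the sum of $\big|\|a_r\|^2-n\big|/m$ over the irregular rows. Bernstein's inequality gives $\E Z\le C_\eps{\rm e}^{-c_\eps n}$. By Markov's inequality, $Z\le\eps$ except with probability exponentially small in $n$. By \eqref{D1}, the weight changes $D_r$ by at most $6\eps|\zeta_r|^2$ on a regular row. On an irregular row it changes $D_r$ by at most $3\big|\|a_r\|^2-n\big|$, since $|\zeta_r|\le\|a_r\|$. The average thus changes by at most $C\eps$.

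Choose $\rho_0$ and $\eps$ small. Since $\dist(x_t,x^*)\le\|x_t-x^*\|$, we obtain \eqref{contraction} with $C_2=c_1/2$. Finally $L\ge\alpha_0$, so enlarging $\alpha_0$ and $n_0$ brings the probability into the form \eqref{probability}.
\end{proof}

The next result shows that order $\log n$ masks are necessary, for every mask law and every $b$. It is proved in Appendix \ref{app-thm2}.

\begin{thm}\label{thm2}
Let each $U_l$ consist of rows of the one-dimensional discrete Fourier matrix. For all $C_2,\rho_0,\mu>0$ there is $c>0$, depending also on the law of $d$, such that the following holds if $L\le c\log n$. With probability tending to one as $n\to\infty$, inequality \eqref{contraction} fails, for every guard, at some pair with $\|x^*\|_\infty\le\mu\|x^*\|$ and $\dist(x_{t-1},x^*)\le\rho_0\|x^*\|$.
\end{thm}

For independent Gaussian vectors the upper and lower bounds can be made to agree, including the constants. Define
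\begin{equation}\label{Cstar}
C^\star(\alpha)=
\begin{cases}
\dfrac3{4\nu}-\dfrac3\alpha,&\alpha\le16\nu,\\[2mm]
\dfrac1\nu\Big(1-\sqrt{\nu/\alpha}\Big)^2,&\alpha\ge16\nu .
\end{cases}
\end{equation}

\begin{thm}\label{thm3}
Let the $a_r$ be independent standard Gaussian vectors in $\K^n$, let $x^*\ne0$ be deterministic, and let the guard be $0$. Suppose that $n\to\infty$ and $m/n\to\alpha\in(\nu,\infty)$.
\begin{enumerate}
\item[(i)] If $C_2<C^\star(\alpha)$, there are $\rho_0,C_1>0$ such that for large $n$, with probability at least $1-{\rm e}^{-C_1n}$, inequality \eqref{contraction} holds whenever $\dist(x_{t-1},x^*)\le\rho_0\|x^*\|$.
\item[(ii)] If $C_2>C^\star(\alpha)$ and $\rho_0>0$, then with probability tending to one, \eqref{contraction} fails at some point of that neighborhood.
\end{enumerate}
In particular, a positive $C_2$ exists if and only if $\alpha>4$ in the real case, and if and only if $\alpha>8$ in the complex case.
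\end{thm}

\begin{rem}
The proof, in Appendix \ref{app-thm3}, rests on the elementary identity
\begin{equation}\label{variational}
C^\star(\alpha)=\min_{0\le\tau\le1}\Big[\frac1\nu\Big(1-\tau\sqrt{\nu/\alpha}\Big)^2-\frac{3(1-\tau^2)}\alpha\Big].
\end{equation}
Here $\tau$ measures the part of the error that is orthogonal to the rows with a wrong sign. The bound of \cite{LJG} amounts to taking $\tau=1$ in the first term and $\tau=0$ in the second, and no error vector does both. Part (ii) concerns the one-step inequality. It does not assert that the algorithm fails to converge for $\alpha<4\nu$.
\end{rem}

\section{Conclusion}

The local contraction of the randomized Kaczmarz method does not require independent sensing vectors. It holds with an optimal number of masks, even if only a small part of each diffraction pattern is recorded. In the independent Gaussian model its constants are given exactly by \eqref{Cstar}. We have not determined whether the factor $\Lambda^2$ in \eqref{samples} can be removed. We also do not treat real masks combined with the complex Fourier matrix, or arbitrary starting points.

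\section{Appendix}

\subsection{Results Quoted from the Literature}

Below, $g$ denotes a standard real Gaussian vector.
\begin{enumerate}
\item[(F1)] \emph{Convex concentration} (Talagrand's inequality and Gaussian concentration, see \cite{Ledoux}). If $f$ is a convex $\sigma$-Lipschitz function of independent copies of $d$, then $\Prob(|f-\E f|>\sigma t)\le C{\rm e}^{-ct^2}$.
\item[(F2)] \emph{Dual Sudakov inequality} \cite{PT}. For any norm $\|\cdot\|_X$ on $\R^n$ and any $s\ge1$, the Euclidean unit ball is covered by at most ${\rm e}^s$ balls of $X$-radius $C\E\|g\|_X/\sqrt s$ with centers in the unit ball.
\item[(F3)] \emph{Matrix Laplace bound} \cite[Theorem 3.6.1]{Tropp}. For independent Hermitian matrices $X_j$ and $\theta>0$,
$\E\lambda_{\max}(\sum_jX_j)\le\theta^{-1}\log{\rm tr}\exp(\sum_j\log\E{\rm e}^{\theta X_j})$.
\item[(F4)] \emph{Gordon's inequality} \cite{Gordon}. Let $G$ be a standard real Gaussian matrix with $M$ rows, and $\Omega$ a closed subset of the unit sphere. With probability at least $1-{\rm e}^{-t^2/2}$,
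$\min_{f\in\Omega}\|Gf\|\ge\sqrt{M-1}-\E\max_{f\in\Omega}\langle g,f\rangle-t$.
\item[(F5)] \emph{Bidiagonal form} \cite{Silverstein}. Let $G$ be a standard real Gaussian $M\times N$ matrix with $M\ge N$, and $f_1$ a fixed unit vector. There are random orthonormal systems $(f_j)$, starting with $f_1$, and $(h_j)$ such that $Gf_1=p_1h_1$ and $Gf_j=q_{j-1}h_{j-1}+p_jh_j$ for $j\ge2$. Here $p_j^2$ and $q_j^2$ are chi-square variables with $M-j+1$ and $N-j$ degrees of freedom.
\item[(F6)] \emph{Operator norm} \cite[Section 4.6]{Vershynin}. A standard Gaussian $k\times n$ matrix over $\K$ has norm at most $\sqrt n+C(\sqrt k+t)$ with probability at least $1-2{\rm e}^{-t^2}$.
\end{enumerate}

\subsection{A Multiscale Decomposition}

The linear map from the masks to $Az$ has norm
\[
\|z\|_U:=\max_l\|U_l\diag(z)\|,\qquad
\|z\|_U^2=\max_l\max_{\|u\|=1}\sum_j|z_j|^2|(U_l^\He u)_j|^2 .
\]
The second formula shows that $\|z\|_U$ is nondecreasing in each $|z_j|$, and that $\|z+z'\|_U^2\le\|z\|_U^2+\|z'\|_U^2$ when the supports are disjoint. It also gives
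\begin{equation}\label{Unorm}
\sqrt b\,\|z\|_\infty\le\|z\|_U\le\min\big(\sqrt n\,\|z\|_\infty,\ \sqrt b\,\|z\|\big).
\end{equation}

We split each vector so that the early pieces have few possible values and the late pieces have small $U$-norm. The selection rule is a coordinate-subset version of van Handel's interpolation and contraction argument \cite{vH}.

\begin{lem}\label{lem2}
Let $\eps\in(0,1)$, $\Gamma\ge n+b\log m$ and $s_0\ge1$. Put $s_k=2^ks_0$, and let $J\ge0$ be minimal with $s_J\ge n$. There are $K\ge1$, depending only on $\eps$, and a deterministic finite family of \emph{chains} $(\cT_k,w_k,z^k)_{k=0}^J$ with these properties.
\begin{enumerate}
\item[1.] The sets $\cT_k$ increase, and $z^k$ is supported on $\cT_k\setminus\cT_{k-1}$, where $\cT_{-1}=\emptyset$.
\item[2.] $w_0=1$, $\|z^k\|\le w_k$, $\sum_kw_k^2\le C$, and $\|z^k+\dots+z^J\|_U\le w_k\sqrt{\Gamma/s_k}$ for $k\ge1$.
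\item[3.] At most ${\rm e}^{Ks_k}$ different initial segments $(\cT_j,w_j,z^j)_{j\le k}$ occur.
\item[4.] For every $x$ in the unit ball of $\K^n$ there is a chain whose sum $\sum_kz^k$ lies in the unit ball and within distance $C\eps$ of $x$.
\end{enumerate}
The constants $C$ are absolute.
\end{lem}

\begin{proof}
\emph{One scale.} Let $u_{lj}$ be column $j$ of $U_l$, and let $M_j$ be the $m\times m$ block diagonal matrix with blocks $u_{lj}u_{lj}^\He$. Then $\|M_j\|=b$, $\sum_jM_j=nI$ and $\|g\|_U^2=\lambda_{\max}(\sum_jg_j^2M_j)$. Moreover
\[
\log\E\exp\big(g_j^2M_j/(4b)\big)=-\tfrac12\log\big(I-M_j/(2b)\big)\preceq M_j/(2b).
\]
By (F3), $\E\|g\|_U^2\le2n+4b\log m\le4\Gamma$.

For $1\le s<n$, take the covering in (F2) for the norm $\|\cdot\|_U$. To each center $z'$ attach the set $\{j:|z'_j|>s^{-1/2}\}$, and call the resulting family $\mathcal F_s$. For $s\ge n$, let $\mathcal F_s$ contain only $\{1,\dots,n\}$. In both cases $\mathcal F_s$ has at most ${\rm e}^s$ members, each of size at most $s$. For every $z\in\K^n$ there is $\cT\in\mathcal F_s$ with
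\begin{equation}\label{onescale}
\|z_{\cT^c}\|_U^2\le C_0\Gamma\|z\|^2/s .
\end{equation}
Indeed, let $\|z\|=1$ and take the center $z'$ nearest to $(|z_j|)_j$. Outside its set we have $|z_j|\le\big||z_j|-z_j'\big|+s^{-1/2}$, and \eqref{onescale} follows from monotonicity and \eqref{Unorm}.

\emph{All scales.} Fix $\|x\|\le1$ and put $a=1/(4C_0)$. Let $\cP_k$ minimize
\[
\Phi_k(\cP)=\|x_\cP\|^2+a\,s_k\|x_{\cP^c}\|_U^2/\Gamma
\]
over all coordinate sets, and put $p_k^2=s_k\|x_{\cP_k^c}\|_U^2/\Gamma$. The minimal values lie in $[0,1]$, and
$\min\Phi_{k-1}\le\Phi_{k-1}(\cP_k)=\min\Phi_k-ap_k^2/2$.
Hence $\sum_{k\ge1}p_k^2\le2/a$.

We construct $\cT_k$ recursively, and write $u_k^2=s_k\|x_{\cT_k^c}\|_U^2/\Gamma$. Choose $\cT_0\in\mathcal F_{s_0}$ by \eqref{onescale}, so that $u_0^2\le C_0$. For $k\ge1$, the inequality $\Phi_k(\cP_k)\le\Phi_k(\cP_k\cap\cT_{k-1})$ and subadditivity give
\[
\|x_{\cP_k\setminus\cT_{k-1}}\|^2\le a\,s_k\|x_{\cT_{k-1}^c}\|_U^2/\Gamma=2au_{k-1}^2 .
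\]
Apply \eqref{onescale} with $s=s_k$ to $x_{\cP_k\setminus\cT_{k-1}}$, and let $\cT_k$ be the union of $\cT_{k-1}$ with the set obtained. Splitting $\cT_k^c$ into its parts outside and inside $\cP_k$ yields
\[
u_k^2\le p_k^2+2aC_0u_{k-1}^2=p_k^2+\tfrac12u_{k-1}^2 .
\]
Thus $\sum_ku_k^2\le C$. Also $\cT_J=\{1,\dots,n\}$.

\emph{Rounding.} Put $w_0=1$. For $k\ge1$, let $w_k$ be the least positive multiple of $2^{-k}$ that is at least $\max(\|x_{\cT_k\setminus\cT_{k-1}}\|,\sqrt2u_{k-1})$. Obtain $z^k$ from $x_{\cT_k\setminus\cT_{k-1}}$ by rounding real and imaginary parts toward zero, to multiples of $\eps w_k/\sqrt{s_k}$. This increases neither norm and causes an error of at most $\sqrt2\eps w_k$. The chains produced in this way have properties 1, 2 and 4.

Given the earlier levels, there are at most ${\rm e}^{s_k}$ choices of $\cT_k$ and $C2^k$ choices of $w_k$. There are then at most $(C/\eps)^{2s_k}$ choices of $z^k$, since it corresponds to an integer point of norm at most $\sqrt{s_k}/\eps$ in dimension at most $2s_k$. As $\sum_{j\le k}s_j\le2s_k$, property 3 holds with $K=C\log({\rm e}/\eps)$.
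\end{proof}

\subsection{Proof of Lemma \ref{lem1}}\label{app-lem1}

Define the real-linear map $Bx=\sqrt\nu\,\re(Ax)$. The assumptions on $d$ give $\E(Bx)_r^2=\|x\|^2$. The map from the masks to $Bz$ has norm at most $\sqrt2\|z\|_U$. We first treat second-order terms at a fixed vector.

\begin{lem}\label{lem3}
Let $Q(t)=\sum_rq_r(t_r)$ on $\R^m$, where $q_r(0)=q_r'(0)=0$ and $|q_r''|\le2$. Let $H\ge1$, let $\eps$ be below a small constant, and suppose that $\|z\|\le w$ and $\|z\|_U\le\eps w\sqrt{m/H}$. Then with probability at least $1-C{\rm e}^{-2H}$,
\[
|Q(Bz)-\E Q(Bz)|\le C\eps mw^2 .
\]
\end{lem}

\begin{proof}
Since $Q=(Q+\|\cdot\|^2)-\|\cdot\|^2$, it suffices to treat a convex $f$ with $\nabla f(0)=0$ and $4$-Lipschitz gradient. Put $\varrho=2w\sqrt m$ and
\[
\tilde f(t)=\sup_{\|u\|\le\varrho}\big(f(u)+\langle\nabla f(u),t-u\rangle\big).
\]
This function is convex and $4\varrho$-Lipschitz, and $0\le f(t)-\tilde f(t)\le2(\|t\|-\varrho)_+^2$.

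Let $\sigma=\sqrt2\eps w\sqrt{m/H}$. We have $\E\|Bz\|\le\varrho/2$, so (F1) gives $\Prob(\|Bz\|>\varrho)\le C{\rm e}^{-2H}$ and $\E(\|Bz\|-\varrho)_+^2\le C\sigma^2$. By (F1) again, $\tilde f(Bz)$ is within $C\varrho\sigma\sqrt H$ of its mean with probability at least $1-C{\rm e}^{-2H}$. Both $\sigma^2$ and $\varrho\sigma\sqrt H$ are at most $C\eps mw^2$.
\end{proof}

Fix $R\ge1$ and put $F(x)=\frac1m\sum_r\exp(\ii R(Bx)_r)$. In Steps 1--4 below, $C$ depends only on $R$ and the law of $d$. We show that for small $\eps$ and large $\alpha_0$, with probability at least $1-C{\rm e}^{-\eps^2L}$,
\begin{equation}\label{goal}
\Delta:=\sup_{\|x\|\le1}\Big|\frac{\|Bx\|^2}m-\|x\|^2\Big|\le C\eps,\qquad
\sup_{\|x\|\le1}|F(x)-\E F(x)|\le C\eps .
\end{equation}

With $K$ from Lemma \ref{lem2}, set
\[
\Gamma=\eps^4m/K,\qquad s_0=\Gamma/(\eps^2b)=\eps^2L/K .
\]
Since $\log m=\log L+\log b$, condition \eqref{samples} with large $\alpha_0$ gives $\Gamma\ge n\Lambda^2+b\log m$. In particular $s_0\ge n/b\ge1$, and Lemma \ref{lem2} applies with $J\le1+\log_2b$. Put $h=\lceil\log_2(J+1)\rceil\le C\Lambda$. For a chain, write $x^k=z^0+\dots+z^k$.

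\medskip\noindent{\bf Step 1) The good event.}
Each bound in this step concerns one initial segment, ending at some level $k$, and fails with probability at most $C{\rm e}^{-2Ks_k}$.

By property 2 and \eqref{Unorm}, $\|z^k\|_U\le\eps w_k\sqrt{m/(Ks_k)}$ for all $k\ge0$. Lemma \ref{lem3} with $H=Ks_k$ gives
\begin{equation}\label{E1}
\big|\|Bz^k\|^2/m-\|z^k\|^2\big|\le C\eps w_k^2 .
\end{equation}
For $k\ge1$, let $\E_{k-1}$ be the expectation conditional on the $d_{lj}$ with $j\in\cT_{k-1}$. Apply Lemma \ref{lem3} conditionally to the real and imaginary parts of
\[
Q_k=\frac1m\sum_r{\rm e}^{\ii R(Bx^{k-1})_r}\Big({\rm e}^{\ii R(Bz^k)_r}-1-\ii R(Bz^k)_r\Big).
\]
Next, $F(z^0)$ is an average of $L$ independent bounded variables and $Ks_0=\eps^2L$, so Hoeffding's inequality applies to it. These two observations give
\begin{equation}\label{E2}
|Q_k-\E_{k-1}Q_k|\le C\eps w_k^2,\qquad|F(z^0)-\E F(z^0)|\le C\eps .
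\end{equation}

Finally, let $v^k\in\R^m$ be obtained by applying one of the $1$-Lipschitz functions $t$, $\cos(Rt)/R$, $\sin(Rt)/R$ to each entry of $Bx^k$. Let $v$ be $v^0$ if $k=0$, or $v^k-v^j$ for some $j<k$. We claim that
\begin{equation}\label{E3}
|\langle v,Bz\rangle|\le C\|v\|\Big(\sqrt n\,\|z\|+\sqrt{Ks_k}\,\|z\|_U\Big)
\quad\text{for all $z$ supported outside $\cT_k$.}
\end{equation}
Condition on the mask entries in $\cT_k$, which determine $v$. Consider the supremum of $\langle v,Bz\rangle$ over those $z$ for which the bracket in \eqref{E3} is at most one. It is a convex function of the remaining entries, with Lipschitz constant $\sqrt2\|v\|/\sqrt{Ks_k}$. Its mean is at most $\sqrt2\|v\|$, because, with $v_l$ the $l$th block of $v$,
\[
\E\|(A^\He v)_{\cT_k^c}\|^2\le\sum_l\|U_l^\He v_l\|^2=n\|v\|^2 .
\]
By (F1), with $C$ large, \eqref{E3} fails with probability at most $C{\rm e}^{-3Ks_k}$. This allows a union bound over the at most $3(k+1)$ choices of $v$.

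By property 3, the bounds \eqref{E1}--\eqref{E3} hold for all chains except with probability $C\sum_k{\rm e}^{-Ks_k}\le C{\rm e}^{-\eps^2L}$. We work on this event.

\medskip\noindent{\bf Step 2) The first-order terms.}
Put $M=\|B\|/\sqrt m$. We show that every chain satisfies
\begin{equation}\label{linear}
\frac1m\sum_{k=1}^J|\langle v^{k-1},Bz^k\rangle|\le C\eps(1+M).
\end{equation}
Let $\sigma_k$ be the sign of the $k$th inner product. For a set $I$ of integers, put
\[
z_I=\sum_{k\in I\cap[1,J]}\sigma_kz^k,\qquad w(I)^2=\sum_{k\in I\cap[1,J]}w_k^2 .
\]
Expand $v^{k-1}=v^0+\sum_{1\le j<k}(v^j-v^{j-1})$, and separate the pairs with $k\le j+h$ from those with $j<k-h$. We group the latter dyadically, as in the Rademacher--Menshov inequality. For each such pair there is exactly one dyadic subinterval of $\{1,\dots,2^h\}$ whose left half $I=(p,q]$ contains $j$ and whose right half $I'$ contains $k-h$. The sum in \eqref{linear} therefore equals
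\begin{equation}\label{three}
\langle v^0,Bz_{[1,J]}\rangle+\sum_{j=1}^{J-1}\langle v^j-v^{j-1},Bz_{(j,j+h]}\rangle
+\sum_{(I,I'):\,q+h<J}\langle v^q-v^p,Bz_{I'+h}\rangle .
\end{equation}

Apply \eqref{E3} to each term. We have $\|v^0\|\le(1+M)\sqrt m$ and $\|v^q-v^p\|\le M\sqrt m\,w(I)$. If a set $I''$ has least element $k$, then $\|z_{I''}\|_U\le w_k\sqrt{\Gamma/s_k}$ by property 2 and monotonicity.

The first term of \eqref{three} is thus at most $C(1+M)\sqrt m(\sqrt n+\sqrt{K\Gamma})$. By the Cauchy--Schwarz inequality, the middle sum is at most
\[
CM\sqrt m\sum_jw_j\Big(\sqrt n\,w\big((j,j+h]\big)+\sqrt{K\Gamma}\,w_{j+1}\Big)
\le CM\sqrt m\big(\sqrt{hn}+\sqrt{K\Gamma}\big).
\]
A term of the last sum is at most
\[
CM\sqrt m\;w(I)\,w(I'+h)\big(\sqrt n+2^{-h/2}\sqrt{K\Gamma}\big).
\]
Within each of the $h$ dyadic generations the intervals are disjoint, so $\sum w(I)w(I'+h)\le C$ there. Since $h2^{-h/2}\le C$, the last sum is at most $CM\sqrt m(h\sqrt n+\sqrt{K\Gamma})$. Finally $h\sqrt n\le C\sqrt\Gamma$ and $\sqrt{K\Gamma}=\eps^2\sqrt m$, which proves \eqref{linear}.

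\medskip\noindent{\bf Step 3) The quadratic form.}
We have
\[
\|Bx^J\|^2=\sum_{k\ge0}\|Bz^k\|^2+2\sum_{k\ge1}\langle Bx^{k-1},Bz^k\rangle .
\]
By \eqref{E1} and \eqref{linear}, $\big|\|Bx^J\|^2/m-\|x^J\|^2\big|\le C\eps(1+M)$. The number $\Delta$ is the norm of a real quadratic form, so the approximation in property 4 costs at most $C\eps\Delta$. Also $M\le1+\Delta$. Hence $\Delta\le C\eps(1+\Delta)$. For small $\eps$ this gives $\Delta\le C\eps$ and $M\le2$.

\medskip\noindent{\bf Step 4) The characteristic function.}
For $k\ge1$, property 2 and \eqref{Unorm} give $\|z^k\|_\infty\le C\eps$. The variable $(Bz^k)_r$ is a sum of independent centered terms with variances $|z_j^k|^2$. Comparing their characteristic functions with Gaussian ones, factor by factor, gives
\[
\big|\E{\rm e}^{\ii R(Bz^k)_r}-\gamma_k\big|\le C\sum_j|z_j^k|^3\le C\eps w_k^2,\qquad
\gamma_k:={\rm e}^{-R^2\|z^k\|^2/2}.
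\]
It follows that
\[
|\E_{k-1}Q_k-(\gamma_k-1)F(x^{k-1})|\le C\eps w_k^2,\qquad
|\E F(x^k)-\gamma_k\E F(x^{k-1})|\le C\eps w_k^2 .
\]
Now
\[
F(x^k)=F(x^{k-1})+\frac{\ii R}m\sum_r{\rm e}^{\ii R(Bx^{k-1})_r}(Bz^k)_r+Q_k ,
\]
so \eqref{E2} and \eqref{linear} yield $\sum_k|F(x^k)-\gamma_kF(x^{k-1})|\le C\eps$. Since $0<\gamma_k\le1$, we obtain
\[
|F(x^J)-\E F(x^J)|\le|F(z^0)-\E F(z^0)|+C\eps\le C\eps .
\]
Both $F$ and $\E F$ are $2R$-Lipschitz, so property 4 completes the proof of \eqref{goal}.

\medskip\noindent{\bf Step 5) General test functions.}
The first bound in \eqref{goal} proves the lemma for $\Psi=1+|\xi|^2+|\zeta|^2$. In the complex case this uses $2\|Ax\|^2=\|Bx\|^2+\|B(\ii x)\|^2$.

A smooth compactly supported $\phi$ is an integral of the functions $\exp(\ii\sqrt\nu\re(p\xi+q\zeta))$ against an integrable density on $(p,q)\in\K^2$. Choose $R$ so that the region $|p|+|q|>R$ has small absolute mass. On the rest, apply the second bound in \eqref{goal} to $(px+qv)/R$. This proves the lemma for such $\phi$, and uniform approximation extends it to continuous $\phi$ with compact support.

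For general $\phi$, take the cutoff $\chi$ at level $T$ from Section 3. Then $|\phi-\chi\phi|\le C(\Psi-\chi\Psi)$, and the right side has expectation at most $C/T$. Take $T$ large and apply the cases already proved to $\chi\phi$, $\chi\Psi$ and $\Psi$. \qed

\subsection{Proof of Corollary \ref{cor}}

Let $\|x^*\|=1$ and $X=x^*(x^*)^\He$. For every row,
\[
Y_\infty:=\E\,y_r^2a_ra_r^\He=I+(3-\nu)(X-\diag X)+(\kappa-1)\diag X .
\]
Apply Lemma \ref{lem1} to $|\xi|^2$ and to $\min(|\xi|^2,T_0)|\zeta|^2$. Uniformly in $x^*$, we get $|\lambda^2-1|\le\eps$ and $\|Y-Y_\infty\|\le C(T_0\eps+1/T_0)$. Thus $\|\widehat Y-X\|\le C(T_0\eps+1/T_0)$, with an extra term $\mu^2$ when $\kappa=1$. The matrix $X$ has spectral gap one. Taking $T_0$ large and then $\eps,\mu$ small therefore gives $\dist^2(x_0,x^*)\le p\rho_0^2$.

The rest is the stopping argument of \cite{TV,JG}. Let $\tau$ be the first time with $\dist(x_\tau,x^*)>\rho_0$. By Theorem \ref{thm1},
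$(1-C_2/n)^{-(t\wedge\tau)}\dist^2(x_{t\wedge\tau},x^*)$
is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-p$ it never exceeds $\rho_0^2$. On that event $\tau=\infty$ and the claim holds. \qed

\subsection{Proof of Theorem \ref{thm2}}\label{app-thm2}

Fix an even $s\ge4/\mu^2$, a point $d_0$ in the support of $d$, and $\rho=\frac12\min(\rho_0,1)$. Choose $\theta>0$ with $16\theta(|d_0|+\theta)s<4\rho^2C_2$.

Consider $\lfloor n/s\rfloor$ disjoint windows of $s$ consecutive coordinates. On a given window, all entries of all masks are within $\theta$ of $d_0$ with probability $\Prob(|d-d_0|\le\theta)^{sL}$. This is at least $n^{-1/2}$ if $c$ is small. With probability tending to one, some window therefore has this property, and all rows satisfy $\|a_r\|^2\ge n/2$.

Let $x^*$ equal $(1+\rho)/\sqrt s$ on the left half of that window, $(1-\rho)/\sqrt s$ on the right half, and zero elsewhere. Let $x_{t-1}$ be its mirror image in the window. Then $\|x^*\|\ge1$, $\|x^*\|_\infty\le\mu$ and $\dist(x_{t-1},x^*)=2\rho$.

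The two vectors have the same Fourier magnitudes, and both have $\ell_1$ norm $\sqrt s$. Hence, for every $r$ and every $|\omega|=1$,
\[
\big||a_r^\He x_{t-1}|-y_r\big|\le2\theta\sqrt s,\qquad
|a_r^\He(x_{t-1}-\omega x^*)|\le2(|d_0|+\theta)\sqrt s .
\]
Expanding the square with \eqref{iteration} gives
\[
\|x_t-\omega x^*\|^2\ge4\rho^2-\frac{16\theta(|d_0|+\theta)s}n>4\rho^2\Big(1-\frac{C_2}n\Big).
\]
A skipped row satisfies the same bound. \qed

\subsection{Proof of Theorem \ref{thm3}}\label{app-thm3}

We use the notation of Step 1 in Section 3, with $D_r=D(\xi_r,\rho\zeta_r)/\rho^2$ and $W_r=W(\xi_r,\zeta_r)$. Fix a small $\eps$. Except with exponentially small probability, $\|A\|\le C\sqrt m$ and $\big|\|a_r\|^2/n-1\big|\le\eps$ for all $r$. By \eqref{gain} and \eqref{D1},
\begin{equation}\label{reduce}
n\Big(1-\frac{\E_r\|x_t-x^*\|^2}{\rho^2}\Big)=\frac1m\sum_rD_r+O(\eps).
\end{equation}
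Write $v=\sigma x^*+u$ with $\sigma$ real and $u\perp x^*$, and regard $u$ as a real vector of dimension $\nu(n-1)$. By rotation invariance,
\begin{equation}\label{Wr}
W_r=\sigma y_r+\langle g_r,u\rangle/\sqrt\nu ,
\end{equation}
where the $g_r$ are independent standard real Gaussian vectors, independent of the $\xi_r$.

\medskip\noindent\emph{Proof of (i).}
Let $\beta>0$ be small in terms of $\eps$. Fix a set $\cS$ of $\lfloor\beta m\rfloor$ rows and condition on these rows. Let $\Pi$ project onto the orthogonal complement of the $\K$-span of $x^*$ and the $a_r$, $r\in\cS$. Put $\tau=\|\Pi v\|$. By (F6), for all unit $v$,
\begin{equation}\label{badpart}
\frac1m\sum_{r\in\cS}|\zeta_r|^2\le\frac{1-\tau^2}\alpha+C\eps .
\end{equation}

Let $y$ and $G$ collect the $y_r$ and the rows $g_r$ for $r\notin\cS$. Let $\ell$ be the length of an independent standard Gaussian vector in $\R^{m-|\cS|}$. Define
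\[
\widetilde G(\sigma'x^*+u)=\sigma'\ell\,\frac y{\|y\|}+Gu,\qquad\sigma'\in\R .
\]
Since $G$ is invariant in law under left rotations, $\widetilde G^{\rm T}\widetilde G$ has the law of the Gram matrix of a standard Gaussian matrix. So (F4) applies to $\widetilde G$.

For integers $1\le j\le\lceil1/\eps\rceil$, the set $\{f:\|f\|=1,\ \|\Pi f\|\le j\eps\}$ in the domain of $\widetilde G$ has Gaussian width at most $j\eps\sqrt{\nu n}+\sqrt{\nu|\cS|+1}$. Applying (F4) to each of these sets gives
\[
\|\widetilde Gf\|\ge(1-C\eps)\sqrt m\,\|f\|-\sqrt{\nu n}\,\|\Pi f\|\qquad\text{for all }f .
\]
Take $f=\sigma'x^*+u$ with $\sigma'=\sqrt\nu\,\sigma\|y\|/\ell$. Then $\widetilde Gf=\sqrt\nu(W_r)_{r\notin\cS}$ and $\Pi f=\Pi v$. Concentration of $\|y\|$ and $\ell$ gives $\|y\|/\ell\ge1-\eps$, so $\|f\|\ge1-\eps$. Therefore
\begin{equation}\label{goodpart}
\frac1m\sum_{r\notin\cS}W_r^2\ge\frac1\nu\Big(1-\tau\sqrt{\nu/\alpha}\Big)^2-C\eps .
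\end{equation}
For fixed $\cS$, the bounds \eqref{badpart} and \eqref{goodpart} hold for all $v$ except with probability $C_\eps{\rm e}^{-c\eps^2m}$. There are at most $({\rm e}/\beta)^{\beta m}$ sets $\cS$. For small $\beta$ they thus hold for all $\cS$ at once, with exponentially small failure probability.

A row with $\rho|\zeta_r|>\eps y_r$ satisfies $y_r\le\sqrt{\rho_0}$ or $|\zeta_r|>\eps/\sqrt{\rho_0}$. Except with exponentially small probability there are at most $2\sqrt{\rho_0}\,m$ rows of the first kind, and there are at most $C\rho_0m/\eps^2$ of the second. For small $\rho_0$, all such rows lie in one set $\cS$ as above. Use \eqref{D1} on $\cS$ and \eqref{D2} outside it. Then \eqref{badpart}, \eqref{goodpart} and \eqref{variational} give $\frac1m\sum_rD_r\ge C^\star(\alpha)-C\eps$. With \eqref{reduce}, this proves (i).

\medskip\noindent\emph{Proof of (ii).}
All statements below hold with probability tending to one. Let $\cS=\{r:y_r\le n^{-1/4}\}$, and let $r_0$ minimize $y_r$. Then $|\cS|=o(n)$ and $0<y_{r_0}\le n^{-1/3}$. Condition on all $\xi_r$ and on the rows in $\cS$.

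Let $\mathcal H$ be the orthogonal complement of the $\K$-span of $x^*$ and the $a_r$ with $r\in\cS\setminus\{r_0\}$. Let $\bar a$ be the projection of $\ph(\xi_{r_0})a_{r_0}$ onto $\mathcal H$. Then $\|\bar a\|^2=(1+o(1))n$. The real space $\mathcal H_0=\{u\in\mathcal H:\bar a^\He u\in\R\}$ has dimension $(1+o(1))\nu n$. By \eqref{Wr}, the map $v\mapsto\sqrt\nu(W_r)_{r\notin\cS}$ on $\mathcal H_0$ is a standard Gaussian matrix $G$.

Fix $\tau\in(0,1)$ at which the bracket in \eqref{variational} is at most $C^\star(\alpha)+\eps$. Fix an integer $k$ with $\tau^{2k-2}\le\eps$. Apply (F5) with $f_1=\bar a/\|\bar a\|$, and let $v$ be the normalization of $\sum_{j=1}^k(-\tau)^{j-1}f_j$. We have
\[
G\sum_{j\le k}(-\tau)^{j-1}f_j=\sum_{j<k}(-\tau)^{j-1}(p_j-\tau q_j)h_j+(-\tau)^{k-1}p_kh_k ,
\]
where $p_j/\sqrt m\to1$ and $q_j/\sqrt m\to\sqrt{\nu/\alpha}$. Also $\langle v,f_1\rangle^2\ge1-\tau^2$. Consequently
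\[
\frac1m\sum_{r\notin\cS}W_r^2\le\frac1\nu\Big(1-\tau\sqrt{\nu/\alpha}\Big)^2+C\eps,\qquad
\frac{|\zeta_{r_0}|^2}m\ge\frac{1-\tau^2}\alpha-\eps .
\]

The ratio $\zeta_{r_0}/\xi_{r_0}$ is real and positive. Replace $v$ by $-v$, and choose $\rho$ so that $\rho\zeta_{r_0}=-(1+\eps)\xi_{r_0}$. Then $\rho=O(n^{-5/6})$, and the rows contribute as follows.
\begin{itemize}
\item Row $r_0$ has the opposite phase, so $D_{r_0}=\big(1-4(1+\eps)^{-2}\big)|\zeta_{r_0}|^2$.
\item The other rows of $\cS$ have $\zeta_r=0$, so $D_r=0$.
\item For $r\notin\cS$ we have $\rho|\zeta_r|\le\rho\|A\|=O(n^{-1/3})=o(y_r)$ uniformly in $r$. Hence $D_r=W_r^2+o(|\zeta_r|^2)$ by \eqref{D2}.
\end{itemize}
Summing gives $\frac1m\sum_rD_r\le C^\star(\alpha)+C\eps$.

It remains to compare $\dist$ with the Euclidean error. Since $v\perp x^*$, we have $\dist(x_{t-1},x^*)=\rho$. Put $z=(x^*)^\He x_t$. By \eqref{iteration}, $|z-1|\le\rho y_r|\zeta_r|/\|a_r\|^2\le\frac12$, and so
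\[
\|x_t-x^*\|^2-\dist^2(x_t,x^*)=2(|z|-\re z)\le2|z-1|^2 .
\]
As $\max_ry_r^2=O(\log n)$, the average of the right side over $r$ is $O(\rho^2n^{-2}\log n)=o(\rho^2/n)$. Together with \eqref{reduce}, this shows that \eqref{contraction} fails once $\eps$ is small enough. \qed

\end{document}
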